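\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the ProBal Guarantee for\\
Causal Discovery with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the choice of $m$ non-adaptive single-variable interventions for
orienting a causal tree of order $n$ and maximum degree $\Delta$. Ghassami,
Salehkaleybar and Kiyavash showed that their ProBal algorithm has an
approximation ratio independent of $n$, both in the minimax setting and in the
Bayesian setting with a uniform prior. We give a simpler proof, based on one
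exchange argument and one potential function. The algorithm is unchanged and may
break ties arbitrarily. The proof also gives a smaller ratio: for
$m\le\epsilon n$ with $\epsilon<1$ fixed, the original bound grows as
$\Delta m^{\log_2(4/3)}$, while ours is $O(\Delta)$. The linear dependence on
$\Delta$ cannot be removed.
\end{abstract}

\section{Introduction}

A causal model is usually drawn as a directed acyclic graph (DAG) whose arrows
lead from direct causes to their effects. Observational data generally leave the
directions of some arrows open, and interventions are needed to settle them. When
only a few interventions are affordable, their targets should be chosen so that
little of the graph remains unknown.

\citet{GSK17} posed this problem and proposed the probability balancer (ProBal)
algorithm for trees. It repeatedly takes the piece of the tree most likely to
contain the root and divides it as evenly as possible. Their main result
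(Theorems 4 and 5(c) in that paper) is that, for $m\le\epsilon n$, ProBal has
approximation ratio $\rho_0/(1-\epsilon)^2$ under the uniform prior and
$\rho_0/(1-\epsilon)$ in the minimax setting, where
\begin{equation}\label{eq:rho}
\rho_0=\tfrac32\,(m\wedge r)^{\log_2\frac23}\,(\Delta m-1).
\end{equation}
Here $r$ is the number of rounds and $m\wedge r=\min\{m,r\}$. A proof has to
answer two questions:
\begin{enumerate}
\item How uneven can a single division be?
\item How heavy can a piece be after $r$ divisions?
\end{enumerate}

\textbf{Contributions.}
For the first question, the original proof finds a centroid and then sorts and
groups its branches. We need neither step: a division with more than two thirds
of the weight on one side can be improved by a local move
(Proposition~\ref{prop:split}). This argument applies to the vertex that ProBal
actually selects, which need not be a centroid. For the second question, the
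original proof uses an induction over phases of doubling length. We instead
exhibit a quantity that drops by at least a fixed amount in every round
(Lemma~\ref{lem:pot}). This also makes a separate termination lemma unnecessary.
The lower bound on the optimum is the same elementary count as in the original,
and we reprove it. Together these give both ratios (Theorems~\ref{thm:bayes}
and~\ref{thm:minimax}) and show that, for the output of ProBal, $\rho_0$ can be
replaced by $2(\Delta-1)$. No outside result is used other than the
Cauchy--Schwarz inequality.

\textbf{Related Work.}
We know of no proof of the ProBal guarantee other than the original one. Later
work on this problem uses different algorithms. \citet{GSKB18} approximate the
expected number of oriented edges by submodular maximization, and \citet{GSK19}
solve the worst-case problem on trees exactly. \citet{CS23} use balanced
partitions of trees for causal discovery with limited adaptivity. Under the
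uniform prior, the problem is equivalent to the unweighted critical node problem,
which \citet{DGL11} solve on trees by dynamic programming.

Dividing the heaviest piece first is a known load balancing rule. \citet{BEE98}
analyze it when each part of a division receives at least a fraction $\alpha$ of
the weight. For $\alpha=1/3$, their result bounds the heaviest piece by $2/(r+1)$
after $r$ divisions. \citet[Section 5.2]{AM26} show by induction that recursive
centroid removal reaches components of order at most $\tau$ within
$2n/(\tau+1)-1$ removals. Lemma~\ref{lem:pot} is a count of the same kind,
written as a potential argument, and we do not claim the rate $1/r$ as a new
idea. The existence of balanced separators in trees is classical and goes back to
the centroid of \citet{J69}. Improving an extremal separator by a local move is
also a standard device; see, e.g., \citet{AST94}.

\section{Model Description}

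\subsection{Preliminaries}

Throughout, $T$ is a tree of order $n\ge3$ and maximum degree $\Delta$, so
$\Delta\ge2$. (The case $n=2$ has to be excluded from the original statement as
well, since \eqref{eq:rho} vanishes for $\Delta=m=1$.)

\begin{definition}
Let $G$ be a tree with nonnegative vertex weights $w$. The \emph{lobes} of a
vertex $X$ are the components of $G\setminus X$. A \emph{split} $(X,A,B)$ of $G$
distributes the lobes of $X$ between two vertex sets $A$ and $B$, called
\emph{wings}, which may be empty. Its \emph{imbalance} is $|w(A)-w(B)|$.
\end{definition}

\subsection{Problem Definition}

The unknown causal DAG has skeleton $T$ and no $v$-structure, so its edges point
away from a single root. The root is drawn from a strictly positive prior $P$.
The experimenter intervenes, one variable per experiment, on a set $\I$ of at
most $m$ vertices, where
\[
1\le m\le\epsilon n,\qquad \epsilon<1 .
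\]
Let $C_1,\dots,C_J$ be the components of $T\setminus\I$. An edge can remain
unoriented only if it lies in a component that contains the root. Accordingly,
the guarantees of \citet{GSK17} are stated for the Bayesian and minimax losses
\[
\hat L_P(\I)=\sum_{j=1}^J P(C_j)\,|C_j|,
\qquad
\hat L_W(\I)=\max_j|C_j| .
\]
We use the same losses. For the uniform prior $U$,
\begin{equation}\label{eq:UW}
\hat L_U(\I)=\frac1n\sum_{j=1}^J|C_j|^2\le\hat L_W(\I).
\end{equation}

\section{Optimal Solution}

Let $\hat L_U^*$ and $\hat L_W^*$ be the minimum losses over all sets of at most
$m$ vertices, and put $K=(\Delta-1)m+1$.

\begin{lemma}\label{lem:lower}
$\hat L_W^*\ge\dfrac{n-m}{K}$ and $\hat L_U^*\ge\dfrac{(n-m)^2}{nK}$.
\end{lemma}
\begin{proof}
Deleting a vertex adds at most $\Delta-1$ components. Hence at least $n-m$
vertices remain, in at most $K$ components. The first bound follows by averaging
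and the second by the Cauchy--Schwarz inequality.
\end{proof}

\citet{GSK17} use $\Delta m-1$ in place of $K$. That count is valid for $m\ge2$,
where $K\le\Delta m-1$. Using $K$ covers $m=1$ as well.

\section{Efficient Learning Algorithm}

Algorithm~\ref{alg:probal} restates ProBal. It maintains a collection of subtrees
of $T$, called \emph{segments}, each of which is \emph{active} or \emph{retired}.
A vertex $v$ has weight $w(v)=P(v)$ until it enters $\I$, and weight zero
afterwards. The original description normalizes the weights within a segment,
which does not affect the choice of split. All ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{ProBal \citep{GSK17}}\label{alg:probal}
\begin{algorithmic}
\STATE Start with $\I=\emptyset$ and the single active segment $T$.
\WHILE{$|\I|<m$ and some segment is active}
\STATE Take an active segment $G$ of maximum weight.
\STATE Take a split $(X,A,B)$ of $G$ of minimum imbalance, and add $X$ to $\I$.
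\STATE Replace $G$ by the active segments induced on $A\cup\{X\}$ and
       $B\cup\{X\}$.
\STATE Retire each new segment that is a star centered at $X$ or has all its
       vertices in $\I$.
\ENDWHILE
\STATE Return $\I$.
\end{algorithmic}
\end{algorithm}

A round passes each edge of $G$, and each vertex other than $X$, to exactly one
of the two new segments. So the segments always partition the edges of $T$, and
each vertex outside $\I$ lies in exactly one segment. It follows that the new
segments keep their weights $w(A)$ and $w(B)$ until they are divided, and that
each component of $T\setminus\I$ lies within one segment. Since every edge of a
retired segment meets $\I$, \emph{every component with at least two vertices lies
in an active segment}.

\begin{proposition}\label{prop:split}
In a split of $G$ of minimum imbalance, each wing has weight at most
$\frac23w(G)$.
\end{proposition}
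\begin{proof}
Otherwise, take a minimum-imbalance split $(X,A,B)$ with $w(A)>\frac23w(G)$ and,
subject to this, with $|A|$ smallest. Write $x,a,b$ for the weights of $X,A,B$,
so that $a>2(b+x)$. We shrink $A$ as follows.
\begin{itemize}
\item If $A$ contains at least two lobes, move the lightest to $B$. This lowers
$w(A)-w(B)$ by twice the weight of that lobe, hence by at most $a$.
\item If $A$ is a single lobe, let $Y$ be the neighbor of $X$ in $A$ and pass to
the split $(Y,A\setminus\{Y\},B\cup\{X\})$. This lowers $w(A)-w(B)$ by $w(Y)+x$.
\end{itemize}
In both cases the decrease $\delta$ satisfies $0\le\delta\le a+x<2(a-b)$. If
$\delta>0$, the new split has smaller imbalance. If $\delta=0$, it has the same
wing weights and smaller $|A|$. Both contradict our choice.
\end{proof}

\begin{remark}
On a path with weights $0.3,0.1,0.6$, ProBal selects the middle vertex, although
one of its lobes has weight above $1/2$. The two-thirds bound in Proposition 2 of
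\citet{GSK17} concerns vertices with no such lobe, so applying it to ProBal
requires a further argument. Proposition~\ref{prop:split} applies directly.
\end{remark}

\subsection{Analysis}

\begin{lemma}\label{lem:pot}
After $r$ rounds, every active segment has weight at most $2/(r+2)$.
\end{lemma}
\begin{proof}
Let $H$ be active after $r$ rounds, and let $t=w(H)$. Call a segment \emph{heavy}
if it is active and has weight at least $t$. Each of the $r$ rounds divided a
heavy segment, because $H$ or one of its ancestors was available. Consider
\[
\Phi=\sum_{G\text{ heavy}}\bigl(2w(G)-t\bigr).
\]
Dividing a heavy segment of weight $h$ lowers $\Phi$ by
\[
\begin{cases}
2h-t\ge t & \text{if neither new segment is heavy,}\\
2(h-a)\ge a\ge t & \text{if exactly one is heavy, of weight $a$,}\\
2(h-a-b)+t\ge t & \text{if both are heavy, of weights $a$ and $b$.}
\end{cases}
\]
The middle line uses Proposition~\ref{prop:split}. Initially $\Phi=2-t$, and
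after $r$ rounds $\Phi\ge t$ because $H$ is heavy. Hence $2-t-rt\ge t$.
\end{proof}

An active segment contains a vertex outside $\I$, so its weight is at least
$\min_vP(v)>0$. Lemma~\ref{lem:pot} therefore also shows that ProBal terminates.

\begin{theorem}\label{thm:bayes}
Run ProBal with the uniform prior, and let $\I$ be the set obtained after $r\ge1$
rounds. With $\rho_0$ as in \eqref{eq:rho},
\[
\hat L_U(\I)\le\frac{\rho_0}{(1-\epsilon)^2}\,\hat L_U^* .
\]
If $\I$ is the final output, this also holds with $2(\Delta-1)$ in place of
$\rho_0$.
\end{theorem}
\begin{proof}
Put $q=m\wedge r$. By Lemma~\ref{lem:pot}, a component with at least two vertices
has at most $2n/(q+2)$ vertices. So does a single vertex, as $m+2\le2n$. Thus
\begin{equation}\label{eq:upper}
\hat L_W(\I)\le\frac{2n}{q+2}.
\end{equation}
For the final output, \eqref{eq:upper} holds with $q=m$. Indeed, either $|\I|=m$,
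so that $r\ge m$, or no segment is active, so that all components are single
vertices. By \eqref{eq:UW}, \eqref{eq:upper} and Lemma~\ref{lem:lower},
\[
\frac{\hat L_U(\I)}{\hat L_U^*}\le\frac{2K}{q+2}\cdot\frac1{(1-\epsilon)^2}.
\]

It remains to compare constants. Since $K\le(\Delta-1)(m+1)$, we have
$2K/(m+2)<2(\Delta-1)$, and also $K\le(\Delta m-1)(1+1/q)$. The latter gives
\[
\frac{2K}{q+2}
\le\frac{\Delta m-1}{q}\cdot\frac{2(q+1)}{q+2}
<\frac{\Delta m-1}{q}\cdot\frac32\,q^{\log_2\frac43}=\rho_0 .
\]
For $q=1$ the strict inequality is $\frac43<\frac32$. For $q\ge2$ it follows from
$\frac{2(q+1)}{q+2}<2\le\frac32q^{\log_2\frac43}$.
\end{proof}

\subsection{Minimax Setting}

When no prior is given, \citet{GSK17} run ProBal with the uniform prior, so the
estimates above apply.

\begin{theorem}\label{thm:minimax}
For $\I$ as in Theorem~\ref{thm:bayes},
\[
\hat L_W(\I)\le\frac{\rho_0}{1-\epsilon}\,\hat L_W^* .
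\]
If $\I$ is the final output, this also holds with $2(\Delta-1)$ in place of
$\rho_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:upper} and Lemma~\ref{lem:lower}, the ratio is at most
$\frac{2K}{q+2}\cdot\frac1{1-\epsilon}$. The constants compare as before.
\end{proof}

This completes the proof of the main result.

\begin{remark}
A factor of order $\Delta$ is unavoidable for ProBal. Take two stars with
$\Delta$ vertices each, join both centers to a new vertex $z$, and let $m=2$.
Only $z$ has a split of imbalance zero, so ProBal selects it first, and one of
the stars survives as a component. Selecting the two centers would leave only
single vertices. The ratio is therefore at least $\Delta$ in the minimax setting,
and at least $\Delta^2/(2\Delta-1)>\Delta/2$ under the uniform prior.
\end{remark}

\subsection{Loss after a Given Number of Rounds}

The original proof passes through bounds on the loss in terms of $r$ alone
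\citep[Theorems 3 and 5(a)]{GSK17}. We did not need them, but they follow in a
stronger form.

\begin{theorem}
For every positive prior $P$, the set $\I$ obtained after $r$ rounds satisfies
\[
\hat L_P(\I)\le\frac{2n}{r+2}
\le\Bigl(\frac23\Bigr)^{\lfloor\log_2(r+1)\rfloor}n .
\]
If $P$ is uniform, the same bounds hold for $\hat L_W(\I)$.
\end{theorem}
\begin{proof}
If a vertex $X\in\I$ is selected again, it has weight zero, so both wings have
positive weight by Proposition~\ref{prop:split}. Such a round strictly refines
the partition of the edges at $X$ among the segments. Hence $X$ is selected at
most $\deg(X)$ times in all, and so at least $r/2$ edges meet $\I$. Counting the
other edges gives
\[
0\le\sum_j(|C_j|-1)\le n-\frac{r+2}{2}.
\]
By Lemma~\ref{lem:pot}, $P(C_j)\le2/(r+2)$ whenever $|C_j|\ge2$. Therefore
\[
\hat L_P(\I)\le1+\sum_jP(C_j)(|C_j|-1)
\le1+\frac2{r+2}\Bigl(n-\frac{r+2}2\Bigr)=\frac{2n}{r+2}.
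\]
For uniform $P$, the bound $|C_j|\le2n/(r+2)$ follows from Lemma~\ref{lem:pot} if
$|C_j|\ge2$, and from the edge count above if $|C_j|=1$. Finally, for
$k=\lfloor\log_2(r+1)\rfloor$, convexity of $s\mapsto s^k$ gives
$(3/2)^k\le(1+2^k)/2\le(r+2)/2$.
\end{proof}

\section{Conclusion}

The upper bound behind the ProBal guarantee rests on two facts. A split of
minimum imbalance leaves at most two thirds of the weight on each side, and
dividing the heaviest segment $r$ times leaves no active segment heavier than
$2/(r+2)$. With a count of components, these facts give the original Bayesian and
minimax ratios. They also give the ratios $2(\Delta-1)/(1-\epsilon)^2$ and
$2(\Delta-1)/(1-\epsilon)$, in which the power of $m$ has disappeared.

\end{document}
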